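# A statewise minimum principle for deep reinforcement learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Reinforcement Learning with a policy whose mean is computed by the ODE $\dot z=\sigma(Wz+b)$ of fixed width and depth. Gottschalk, Burger and Gerdts proved a necessary optimality condition for this problem which, like the mean-field maximum principle, constrains only an average over all trajectories. We show that the average can be removed at every control that is optimal against changes on a small set of layers. With bounded weights and free biases, each neuron either sits on its bound or has an adjoint that vanishes at almost every state. This alternative holds for all environments if and only if the activation comes from a self-decomposable distribution, as the hyperbolic tangent does. With free weights and a bounded state space of dimension at least two, the network output minimizes the cost-to-go separately at almost every state, on a ball of uniform radius. This principle needs no differentiability of the policy distribution. For discounted problems with positive policy densities it is also sufficient. Examples show the limits of the results.

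**MSC:** 49K15; 90C40; 68T07

**Keywords:** Reinforcement learning; Optimal control; Necessary and sufficient optimality conditions

## 1 Introduction

Reading a residual network as an ODE [1] makes its training an optimal control problem. Gottschalk, Burger and Gerdts [2] applied this idea to the policy of a Markov Decision Process (MDP). Their problem contains one ODE for each trajectory, and their main theorem is a variational inequality for an expected value over these ODEs.

For supervised learning, E, Han and Li [3] proved that an optimal control optimizes the averaged Hamiltonian globally. Later work treats formulations in spaces of measures [4], relaxed controls [5], and conditions of second and higher order [6, 7]. The Hamiltonian in these results is again an average over the inputs. They leave open whether an optimal network acts well in any particular state.

Conclusions of that kind are known for richer models. Lu et al. [8] obtain them for residual networks of infinite width with a homogeneous parameterization. Bhandari and Russo [9] obtain them for policy classes that are closed under policy improvement. Universal approximation by flows [10, 11] yields them for global minimizers if depth or speed is unlimited. The network of [2] has fixed width and depth, bounded speed and no outer weights, so these arguments do not apply to it.

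We prove two statewise results for this network. Theorem 2 replaces the $d+1$ scalar equations that [2] gives for a neuron with inactive constraints by one equation for almost every state. Theorem 3 is a minimum principle for each single state, and Theorem 4 shows that it characterizes local minima. To our knowledge, these results are new. Apart from Theorem 2(iii), the statewise conclusions require optimality against needle variations, as Pontryagin's principle does. Section 5.1 shows that this cannot be avoided.

Several ingredients come from earlier work. We use the performance difference identity [12], Cybenko's Fourier argument [13], and the approximation of ridge functions by steps as in [14]. Moving sets by successive operations on half-spaces is a technique of Ruiz-Balet and Zuazua [11]. Maximum principles for PDEs were applied to shallow networks in [15]. Saturation of optimal weights was shown in [16] for dynamics that are homogeneous in the control. Our main observation is that a sigmoid neuron is an average of steeper ones, and that this hidden reserve can replace homogeneity.

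## 2 Reinforcement learning

### 2.1 Markov decision process

The state space $S$ is a Borel subset of $\mathbb R^d$, and the control space $A$ carries a $\sigma$-finite measure $du$. As in [2], the environment is given by Lebesgue densities $p_0(x)$ and $p(x'|x,u)$. The reward $r:S\times A\to\mathbb R$ is measurable.

The control $u_k$ is sampled from a probability density $\rho(\cdot|z_k)$ with parameter $z_k\in\mathbb R^d$, for instance a Gaussian with mean $z_k$. A *decision rule* chooses $z_k$ as a measurable function of the history $x_0u_0\dots x_k$. A measurable map $\mu:S\to\mathbb R^d$ defines the rule $z_k=\mu(x_k)$.

### 2.2 Goal of reinforcement learning

We maximize
$$V=\mathbb E\Big[\sum_{k\ge0}\gamma_k\,r(x_k,u_k)\Big].$$
In the *finite horizon* case of [2], $\gamma_k=1$ for $k\le n$ and $\gamma_k=0$ afterwards. In the *discounted* case, $\gamma_k=\gamma^k$ with $0<\gamma<1$. We put $\Gamma_k:=\sup|r|\cdot\sum_{l\ge k}\gamma_l$. For bounded $r$ we have $\sum_k(k+1)\Gamma_k<\infty$ in both cases.

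### 2.3 Neural network as an ODE

A parameter $\vartheta=(\vartheta_1,\dots,\vartheta_d)\in\mathbb R^{n_\theta}$ consists of $d$ neurons $\vartheta_i=(w_i,b_i)\in\mathbb R^d\times\mathbb R$. It defines the vector field with components $f_i(z,\vartheta)=\sigma(w_i\cdot z+b_i)$. For $\theta\in L^\infty([s_0,s_f],\mathbb R^{n_\theta})$, let
$$\partial_sz^\theta(s,x)=f\big(z^\theta(s,x),\theta(s)\big),\qquad z^\theta(s_0,x)=x,\qquad \mu_\theta(x):=z^\theta(s_f,x).$$
The depth is $T:=s_f-s_0$. Each map $z^\theta(s,\cdot)$ is a bi-Lipschitz homeomorphism of $\mathbb R^d$.

### 2.4 Reinforcement learning and optimal control

For a Borel set $U\subseteq\mathbb R^{n_\theta}$, the problem is
$$\text{minimize } J(\theta):=-V(\mu_\theta)\quad\text{over }\theta\in L^\infty\text{ with }\theta(s)\in U\text{ a.e.}\tag{1}$$

An admissible $\hat\theta$ is a *local minimum with radius* $\eta\in(0,\infty]$ and *tolerance* $\delta\in(0,T]$ if $J(\hat\theta)\le J(\theta)$ for all admissible $\theta$ with
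$$|\theta(s)-\hat\theta(s)|<\eta\ \text{ a.e.},\qquad \operatorname{meas}\{\theta\ne\hat\theta\}\le\delta .$$
The $L^\infty$-local minima of [2] have this property for some $\eta>0$. For $\eta=\infty$ we speak of a *local minimum in measure*. Every global minimum is one, with $\delta=T$.

The following assumptions hold throughout:

1. the reward is bounded,
2. $\sigma$ is odd and smooth with bounded derivatives, $\sigma'>0$, and $\sigma(\pm\infty)=\pm1$,
3. the map $z\mapsto\rho(\cdot|z)$ is continuous into $L^1(A)$.

Assumption 2 covers $\tanh$, $\operatorname{erf}$ and $\frac2\pi\arctan$. By Scheffé's lemma, Assumption 3 holds whenever $\rho(u|z)$ is continuous in $z$. For first-order statements we also require:

**(D)** The map $z\mapsto\rho(\cdot|z)\in L^1(A)$ is differentiable with bounded derivative.

Gaussian policies with fixed covariance satisfy (D).

## 3 Optimal control problems

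We fix a control $\hat\theta$ and write $\hat z=z^{\hat\theta}$ and $\hat\mu=\mu_{\hat\theta}$. Let $F_s$ be the flow map of $\hat\theta$ from $s$ to $s_f$. Its Jacobian $DF_s(z)$ is invertible, bounded and continuous in $(s,z)$. We put $Y(s,x):=DF_s(\hat z(s,x))$. The adjoint that [2] attaches to a trajectory has the blocks
$$\lambda^k(s)=-Y(s,x_k)^T\nabla_z\log\rho\big(u_k|\hat\mu(x_k)\big).$$
In this notation, the result we start from reads as follows.

**Theorem 1** ([2, Theorem 3]). *Let the horizon be finite with total reward $R$, and let $U$ be bounded, closed and convex. Let $\rho$ be differentiable in $z$, and let the directional derivatives of the trajectory density have integrable majorants independent of $\theta$. If $\hat\theta$ is an $L^\infty$-local minimum, then for almost every $s$*
$$\mathbb E\Big[R\sum_k\lambda^k(s)^Tf_\theta\big(\hat z(s,x_k),\hat\theta(s)\big)\Big]\big(\vartheta-\hat\theta(s)\big)\ge0\qquad\forall\vartheta\in U.\tag{2}$$

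To speak about single states, we split this expected value. Let $p_k$ be the density of $x_k$ under $\hat\mu$. Let $Q_k(x,z)$ be the expectation of $\sum_{l\ge k}\gamma_lr(x_l,u_l)$ when $x_k=x$, $z_k=z$, and $\hat\mu$ is used afterwards. It is the integral of a function bounded by $\Gamma_k$ against $\rho(\cdot|z)$, so
$$|Q_k|\le\Gamma_k,\qquad |Q_k(x,z)-Q_k(x,z')|\le\Gamma_k\|\rho(\cdot|z)-\rho(\cdot|z')\|_1.\tag{3}$$
The *statewise cost* is
$$\Phi(x,z):=-\sum_kp_k(x)\,Q_k(x,z).$$
Since $\sum_k\Gamma_kp_k$ is integrable, $\Phi(x,\cdot)$ is continuous for almost every $x$. Under (D) it is differentiable, with a Lipschitz constant that is integrable in $x$. We then define the *statewise adjoint* and the Hamiltonian by
$$\lambda(s,x):=Y(s,x)^T\nabla_z\Phi\big(x,\hat\mu(x)\big),$$
$$H(s,\vartheta):=\sum_{i=1}^dH_i(s,\vartheta_i),\qquad H_i(s,w,b):=\int_S\lambda_i(s,x)\,\sigma\big(w\cdot\hat z(s,x)+b\big)\,dx .$$

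In the finite horizon case, every bounded measurable $\psi:S\to\mathbb R^d$ satisfies
$$\mathbb E\Big[R\sum_k\lambda^k(s)^T\psi(x_k)\Big]=\int_S\lambda(s,x)^T\psi(x)\,dx.\tag{4}$$
To see this, condition on the history up to $x_k$. The earlier rewards drop out because $\int\nabla_z\rho\,du=0$, and the remaining ones give $\nabla_zQ_k$.

If the states have finite first moments, (4) extends to $\psi$ of linear growth, and (2) becomes $H_\vartheta(s,\hat\theta(s))(\vartheta-\hat\theta(s))\ge0$. For a neuron with inactive constraints, (2) thus says that $\lambda_i(s,\cdot)$ is orthogonal to $d+1$ particular functions.

## 4 Derivation of the optimality conditions

### 4.1 Basic results

Differentiating $F_s(z^\theta(s,x))$ with respect to $s$ gives the nonlinear variation of constants formula
$$\mu_\theta(x)-\hat\mu(x)=\int_{s_0}^{s_f}DF_s(z^\theta)\big[f(z^\theta,\theta(s))-f(z^\theta,\hat\theta(s))\big]\,ds,\tag{5}$$
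where $z^\theta=z^\theta(s,x)$. Since $|f|_\infty\le1$, we obtain
$$\|\mu_\theta-\hat\mu\|_\infty\le C\operatorname{meas}\{\theta\neq\hat\theta\},\tag{6}$$
with $C$ independent of $\theta$. We write $A_k(x,z):=Q_k(x,z)-Q_k(x,\hat\mu(x))$.

**Lemma 1** (cf. [12]). *Every decision rule, with value $V'$ and expectation $\mathbb E'$, satisfies*
$$V'-V(\hat\mu)=\sum_k\mathbb E'\big[A_k(x_k,z_k)\big].\tag{7}$$
*Moreover, $V(\mu_j)\to V(\mu)$ whenever $\mu_j\to\mu$ almost everywhere on $S$.*

*Proof.* Let $V^k$ be the value obtained by using the rule before step $k$ and $\hat\mu$ from step $k$ on. Then $V^0=V(\hat\mu)$, $V^k\to V'$, and $V^{k+1}-V^k=\mathbb E'[A_k(x_k,z_k)]$. This proves (7), and the argument works for any measurable map in place of $\hat\mu$. Taking $\mu_j$ as that map and using (3), we get
$$|V(\mu)-V(\mu_j)|\le\sum_k\Gamma_k\,\mathbb E_\mu\big\|\rho(\cdot|\mu(x_k))-\rho(\cdot|\mu_j(x_k))\big\|_1 .$$
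The states have densities, so the right-hand side tends to zero by dominated convergence. □

We call $\sigma$ *self-decomposable* if for every $c>1$ there is a real random variable $\xi_c$ with
$$\sigma(t)=\mathbb E\,\sigma\big(c(t-\xi_c)\big)\qquad\forall t\in\mathbb R.\tag{8}$$
Let $X$ have the distribution function $(1+\sigma)/2$. Then (8) says that $X$ has the same law as $X/c+\xi_c$ with independent summands, which is Lévy's notion of self-decomposability. Such laws are infinitely divisible, and so their characteristic functions have no zeros [17, Sects. 7 and 15].

**Lemma 2.** *The functions $\tanh$, $\operatorname{erf}$ and $\frac2\pi\arctan$ are self-decomposable. For every self-decomposable $\sigma$, the variable $\xi_c$ is unbounded from above and from below.*

*Proof.* For $\operatorname{erf}$ and $\frac2\pi\arctan$, the variable $X$ is Gaussian or Cauchy, and $\xi_c$ can be taken of the same type. For $\tanh$, the characteristic function of $X$ is
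$$\varphi(t)=\frac{\pi t/2}{\sinh(\pi t/2)}=\prod_{k\ge1}\Big(1+\frac{t^2}{4k^2}\Big)^{-1}.$$
Hence
$$\frac{\varphi(t)}{\varphi(t/c)}=\prod_{k\ge1}\Big(c^{-2}+\frac{1-c^{-2}}{1+t^2/(4k^2)}\Big).\tag{9}$$
Each factor belongs to a mixture of a point mass and a Laplace law. By Lévy's continuity theorem, (9) is a characteristic function.

For the second claim, iteration shows that $X$ has the law of $c^{-m}X+\sum_{j<m}c^{-j}\xi^{(j)}$, with independent copies $\xi^{(j)}$ of $\xi_c$. Letting $m\to\infty$, a one-sided bound for $\xi_c$ would give one for $X$. This contradicts $\sigma'>0$. □

### 4.2 Necessary optimality conditions for constrained weights

Part (i) of the next theorem is the principle of [3], transferred to problem (1). For convex $U$ and states with finite first moments, differentiating it gives (2). Parts (ii) and (iii) are the new statements.

**Theorem 2.** *Assume (D), and let $\hat\theta$ be a local minimum with radius $\eta$. Then the following holds for almost every $s$.*

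*(i) $H(s,\hat\theta(s))\le H(s,\vartheta)$ for all $\vartheta\in U$ with $|\vartheta-\hat\theta(s)|<\eta$.*

*Now let $U=U_1\times\dots\times U_d$, and let $i$ be a neuron for which $\hat\theta_i(s)=(\hat w,\hat b)$ lies in the interior of $U_i$.*

*(ii) Let $\eta=\infty$, and let $U_i=-U_i$ be convex. Assume that either*

- *(a) $\sigma$ is self-decomposable and the bias is free, that is, $U_i=C_i\times\mathbb R$, or*
- *(b) $\sigma=\operatorname{erf}$ or $\sigma=\frac2\pi\arctan$.*

*Then*
$$\lambda_i(s,x)=0\qquad\text{for almost every }x\in S.\tag{10}$$

*(iii) Let $\eta>0$ be arbitrary and $\sigma$ as in (b). Then $\int_S\lambda_i(s,x)\,\psi(\hat w\cdot\hat z(s,x))\,dx=0$ for every bounded measurable $\psi:\mathbb R\to\mathbb R$.*

*Proof.* We start with (i). By (D), the map $z\mapsto\rho(\cdot|z)$ has a Lipschitz constant $L$. Replacing $\hat\mu$ by $\hat\mu+v$ changes the density of $x_k$ by at most $kL\|v\|_\infty$ in $L^1$. Also, $|A_k(x,\hat\mu(x)+v(x))|\le L\Gamma_k\|v\|_\infty$. Thus (7) gives
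$$V(\hat\mu)-V(\hat\mu+v)=\int_S\big[\Phi(x,\hat\mu+v)-\Phi(x,\hat\mu)\big]\,dx+O(\|v\|_\infty^2).\tag{11}$$

Let $s<s_f$ be a Lebesgue point of $\hat\theta$, and let $\vartheta$ be as in (i). The set
$$E_t:=\{s'\in[s,s+t]:|\vartheta-\hat\theta(s')|<\eta\}$$
has measure $t+o(t)$. Let $\theta_t$ equal $\vartheta$ on $E_t$ and $\hat\theta$ elsewhere. By (5), the quotients $(\mu_{\theta_t}-\hat\mu)/t$ are uniformly bounded and converge for every $x$ to
$$Y(s,x)\big[f(\hat z(s,x),\vartheta)-f(\hat z(s,x),\hat\theta(s))\big].$$
Dominated convergence in (11) yields
$$0\le\frac{J(\theta_t)-J(\hat\theta)}t\longrightarrow H(s,\vartheta)-H(s,\hat\theta(s)).$$

For the remaining parts we write $h:=H_i(s,\cdot)$ and $\Lambda:=\int_S\lambda_i(s,x)\,dx$. For every $w$,
$$h(w,b)\to\pm\Lambda\qquad(b\to\pm\infty).\tag{12}$$
Let $m$ be the image of the signed measure $\lambda_i(s,x)\,dx$ under $\hat z(s,\cdot)$, and let $m_w$ be the image of $m$ under $z\mapsto w\cdot z$. If $h(w,\cdot)\equiv0$, then $\int\sigma'(t+b)\,m_w(dt)=0$ for all $b$. The Fourier transform of $\sigma'$ has no zeros, so
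$$h(w,\cdot)\equiv0\quad\Longrightarrow\quad m_w=0.\tag{13}$$

Next we prove (iii). By (i), the point $(\hat w,\hat b)$ is an interior local minimum of $h$. For the arctangent, $u(y,t):=h(\hat w/t,-y/t)$ is harmonic on $t>0$. For the error function, $u(y,t):=h(\hat w/\sqrt t,-y/\sqrt t)$ solves $4u_t=u_{yy}$. In both cases $u$ has a local minimum at $(-\hat b,1)$. By the strong maximum principle, $u(\cdot,1)$ is constant near $-\hat b$.

Both activations are bounded and holomorphic on a strip around $\mathbb R$, so $h$ is real analytic in $b$. Hence $h(\hat w,\cdot)$ is constant, and (12) forces the constant to be zero. Now (13) gives (iii).

Finally we prove (ii). Here $h(\hat w,\hat b)$ is the minimum of $h$ over $U_i$, and we claim that it is zero. In case (b) we have just shown this. In case (a), choose $c>1$ with $c\hat w\in C_i$. By (8) and Fubini's theorem,
$$h(\hat w,\hat b)=\mathbb E\,h\big(c\hat w,\,c(\hat b-\xi_c)\big).\tag{14}$$
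The integrand is never smaller than the left-hand side, so the two agree almost surely. By Lemma 2 and (12), the minimum equals both $\Lambda$ and $-\Lambda$. This proves the claim.

Thus $h\ge0$ on $U_i$. As $h$ is odd and $U_i=-U_i$, we get $h=0$ on $U_i$, which is a neighborhood of the origin. Hence $h(w,\cdot)\equiv0$ for all small $w$, by analyticity in case (b). By (13), all one-dimensional projections of $m$ vanish. So the Fourier transform of $m$ vanishes, and $m=0$. Since $\hat z(s,\cdot)$ is a homeomorphism, (10) follows. □

Because $Y$ is invertible, $\lambda(s,\cdot)$ vanishes for one $s$ only if it vanishes for all $s$. If the hypotheses of (ii) on $\eta$, $\sigma$ and $U_i$ hold for all neurons, we therefore have an alternative. Either almost every layer contains a neuron on the boundary of its constraint set, or
$$\nabla_z\Phi\big(x,\hat\mu(x)\big)=0\qquad\text{for almost every }x\in S .$$
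In the second case, the policy is stationary with respect to all bounded measurable perturbations of its mean.

For $\sigma=\tanh$, the conclusion is stable under a bound on the bias. Let $\eta=\infty$ and $U_i=C_i\times[-B,B]$ with $C_i=-C_i$. Suppose that $c\hat w\in C_i$ for some $c>1$, and that $|w\cdot\hat z(s,x)|\le K$ on $C_i\times S$. Put
$$M:=\max_{U_i}|h|=-h(\hat w,\hat b),\qquad \varepsilon:=2e^{2K-2B}\|\lambda_i(s,\cdot)\|_1 .$$
For $\pm b\ge B$ we have $|h(w,b)\mp\Lambda|\le\varepsilon$, and so $h\ge-M-2\varepsilon$ on $C_i\times\mathbb R$. By the first factor of (9) and the symmetry of the others, each of the two events $\pm c(\hat b-\xi_c)\ge B$ has probability at least $P:=\frac14(1-c^{-2})e^{-2B/c-2|\hat b|}$. Thus (14) gives $-M\ge-(1-2P)(M+2\varepsilon)-2P\varepsilon$. Hence $M\le\varepsilon/P$, that is,
$$\max_{U_i}|H_i(s,\cdot)|\le\frac{8\,e^{2K+2|\hat b|}}{1-c^{-2}}\;e^{-2B(1-1/c)}\,\|\lambda_i(s,\cdot)\|_1 .$$

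### 4.3 Necessary and sufficient optimality conditions for free weights

From here to the end of Sect. 4, we assume that $U=\mathbb R^{n_\theta}$, that $S$ is bounded, and that $d\ge2$. Assumption (D) is no longer needed. We construct a needle variation in the state: it changes the output by a fixed amount on a small set of states and leaves it unchanged elsewhere.

Let $\mathcal R_t$ be the set of flow maps of piecewise constant controls on an interval of length $t$. It grows with $t$, since $f(\cdot,0)=0$. We call a vector field a *mixture* if each component is a finite sum $\sum_la_l\sigma(w_l\cdot z+b_l)$ with $\sum_l|a_l|\le1$.

Since $\sigma$ is odd and the neurons can be chosen independently, a mixture is a convex combination of finitely many fields $f(\cdot,\vartheta)$. These fields are bounded and Lipschitz. By the Lie–Trotter product formula, the time-$t$ flow of a mixture is a uniform limit of maps in $\mathcal R_t$.

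The depth is fixed, so we first have to free some of it. Let $\Omega$ be the compact set of points within $|\cdot|_\infty$-distance $T$ of $S$. Trajectories that start in $S$ with speed at most one stay in $\Omega$ for time $T$. As $\hat\theta$ is bounded, there is $q\in(0,1)$ with
$$|f(z,\hat\theta(s))|_\infty\le q\qquad\text{for all }z\in\Omega\text{ and almost every }s.\tag{15}$$

**Lemma 3.** *Let $0<\delta\le T$ and $\beta:=(1-q)\delta$. There is a sequence of controls on the shorter interval $[s_0,s_f-\beta]$ that agree with $\hat\theta$ on $[s_0,s_f-\delta]$ and whose outputs converge to $\hat\mu$ uniformly on $S$.*

*Proof.* On $[s_f-\delta,s_f]$ we approximate $\hat\theta$ in $L^1$ by uniformly bounded step functions whose values satisfy (15). By (5), it is enough to treat such a step function.

Let $(w,b)$ be a neuron of one of its values $\vartheta$, and let $t_-,t_+$ be the extreme values of $w\cdot z+b$ on $\Omega$. For a partition $t_-=t_0\le\dots\le t_m=t_+$ with midpoints $t_l'$, consider
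$$\frac{\sigma(t_+)+\sigma(t_-)}2\,\sigma(j)+\sum_{l=1}^m\frac{\sigma(t_l)-\sigma(t_{l-1})}2\,\sigma\big(j(t-t_l')\big).$$
For a fine partition and then large $j$, this is uniformly close to $\sigma(t)$ on $[t_-,t_+]$. The absolute values of its coefficients add up to
$$\tfrac12|\sigma(t_+)+\sigma(t_-)|+\tfrac12\big(\sigma(t_+)-\sigma(t_-)\big)=\max|\sigma(t_\pm)|\le q .$$
Hence $f(\cdot,\vartheta)/q$ is a uniform limit of mixtures on $\Omega$. The corresponding trajectories converge uniformly by Gronwall's inequality, which only uses the Lipschitz constant of the limit field.

The flow of $f(\cdot,\vartheta)/q$ over time $qt$ is the flow of $f(\cdot,\vartheta)$ over time $t$. Concatenating the steps, we approximate the last $\delta$ units of depth by maps in $\mathcal R_{q\delta}$. □

We call a map $N$, defined on a set $O\subseteq\mathbb R^d$, *attainable in time $t$* if there are $G_j\in\mathcal R_t$ with $G_j(z_j)\to N(z)$ whenever $z_j\to z\in O$. A composition of attainable maps is attainable wherever it is defined, and the times add up.

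**Lemma 4.** *Let $v\neq0$, and let $e_1,\dots,e_d$ be an orthonormal basis with $v=|v|e_2$. Let $D$ be an open cube with edges parallel to this basis and side length $\ell<|v|$. Off the $2d$ hyperplanes containing the faces of $D$, there is a continuous map $N_D$, attainable in time $|v|_\infty+4(d-1)\ell$, with*
$$N_D(z)=z\quad(z\notin D),\qquad |N_D(z)-z-v|\le\ell\quad(z\in D).$$

*Proof.* We write $\zeta_l=e_l\cdot z$ and $D=\{\zeta_l\in I_l\text{ for all }l\}$, with $I_1=(a,b)$ and $b=a+\ell$. Put $t:=(d-1)\ell$. We use three kinds of attainable maps.

A *shear* adds a vector $e\perp e_l$ to the points with $a'<\zeta_l<b'$ and fixes the points with $\zeta_l\notin[a',b']$. It is attainable in time $|e|_\infty$ through the mixtures
$$\frac{e}{2|e|_\infty}\big[\sigma(j(\zeta_l-a'))-\sigma(j(\zeta_l-b'))\big],$$
along whose flows $\zeta_l$ is constant.

The *opening* adds $-te_1$ where $\zeta_1<a$, fixes the points with $a<\zeta_1<b$, and adds $te_1$ where $\zeta_1>b$. It is attainable in time $t$ through the mixtures
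$$\tfrac12e_1\big[\sigma(j(\zeta_1-a))+\sigma(j(\zeta_1-b))\big].$$
Indeed, these converge locally uniformly on the three regions, and no limit trajectory leaves its region.

The *closing* is obtained in time $t$ from the negatives of these fields. On the image of the opening, it is the inverse of the opening. In addition, it sends every $\zeta_1\in(b,b+t]$ to $b$. This holds because scalar flows preserve order, while the images of $b-\varepsilon$ and $b+t+\varepsilon$ converge to $b-\varepsilon$ and $b+\varepsilon$.

Now we compose five steps.

1. Apply the opening.
2. For each $l=2,\dots,d$, add $\ell e_1$ where $\zeta_l\in I_l$.
3. Add $v$ where $a+t<\zeta_1<b+t$.
4. For each $l=2,\dots,d$, subtract $\ell e_1$ where $\zeta_l\in I_l$.
5. Apply the closing.

After step 2, points that started with $\zeta_1<a$ still have $\zeta_1<a$, and points that started with $\zeta_1>b$ have $\zeta_1>b+t$. A point that started with $\zeta_1\in I_1$ and satisfies exactly $k$ of the other $d-1$ conditions has $\zeta_1\in I_1+k\ell$. So the slab of step 3 contains exactly the points that came from $D$, and no point lies on its boundary. For all other points, steps 4 and 5 undo steps 2 and 1.

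A point from $D$ leaves the closed slab $\zeta_2\in\bar I_2$ in step 3, because $|v|>\ell$. Step 4 therefore moves it back by $(d-2)\ell$ only, to $\zeta_1\in(b,b+\ell)$. Step 5 sends this coordinate to $b$. Hence $N_D(z)=z+v+(b-\zeta_1)e_1$ on $D$. The total time is at most $4t+|v|_\infty$. □

We can now state the main result.

**Theorem 3** (Statewise minimum principle). *Let $d\ge2$, let $S$ be bounded, and let $U=\mathbb R^{n_\theta}$. Let $\hat\theta$ be a local minimum in measure with tolerance $\delta$, and put $\beta:=(1-q)\delta$ with $q$ from (15). Then*
$$\Phi\big(x,\hat\mu(x)\big)=\min_{|z-\hat\mu(x)|_\infty\le\beta}\Phi(x,z)\qquad\text{for almost every }x\in S.\tag{16}$$

*Proof.* Fix $v$ with $0<|v|_\infty<\beta$, a basis as in Lemma 4, and a cube $O$ parallel to this basis. Up to a null set, we divide $O$ into open cubes $D$ of side length $\ell$. We take $\ell$ so small that $\ell<|v|$ and $|v|_\infty+4(d-1)\ell\le\beta$. Put $S_D:=S\cap\hat\mu^{-1}(D)$. Let $\mu_D:=N_D\circ\hat\mu$ on $S_D$ and $\mu_D:=\hat\mu$ elsewhere.

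Appending the controls of Lemma 4 to those of Lemma 3 gives admissible controls $\theta_j$ on $[s_0,s_f]$. They differ from $\hat\theta$ only on $[s_f-\delta,s_f]$. Preimages of hyperplanes under $\hat\mu$ are null sets, so $\mu_{\theta_j}\to\mu_D$ almost everywhere on $S$. Optimality and Lemma 1 give $V(\mu_D)\le V(\hat\mu)$. We sum over $D$ and use (7):
$$\sum_k\sum_D\mathbb E_{\mu_D}\big[\mathbf 1_{S_D}(x_k)\,A_k(x_k,\mu_D(x_k))\big]\le0.\tag{17}$$

The expectations in (17) refer to different policies. We show that they can all be replaced by $\mathbb E_{\hat\mu}$ as $\ell\to0$. Up to and including the first state in $S_D$, the process has the same law under $\mu_D$ and under $\hat\mu$. Let $B_{k,D}$ be the event that at least two of $x_0,\dots,x_k$ lie in $S_D$. The replacement then changes the $k$-th term of (17) by at most $2\Gamma_k(\varepsilon_k+\hat\varepsilon_k)$, where
$$\varepsilon_k:=\sum_D\mathbb P_{\mu_D}(B_{k,D}),\qquad\hat\varepsilon_k:=\sum_D\mathbb P_{\hat\mu}(B_{k,D}).$$

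We split $B_{k,D}$ according to the time $j<k$ of the first visit. Under either policy, a first visit at time $j$ has probability at most $\mathbb P_{\hat\mu}(x_j\in S_D)$. The sets $S_D$ are disjoint, so $\varepsilon_k,\hat\varepsilon_k\le k$.

Let $\omega$ be a modulus of continuity of $z\mapsto\rho(\cdot|z)\in L^1$ on a compact set containing all parameters that occur. Let $\mathbb P^j$ be the law of the process that uses $\hat\mu(x_j)+v$ at step $j$ and $\hat\mu$ at all other steps. Strictly between its first two visits to $S_D$, the policy $\mu_D$ acts like $\hat\mu$. At the first visit, its parameter is within $\ell$ of $\hat\mu(x_j)+v$. Therefore
$$\varepsilon_k\le\sum_{j<k}\Big[\omega(\ell)+\mathbb P^j\Big(\min_{j<l\le k}|\hat\mu(x_l)-\hat\mu(x_j)|\le\ell\sqrt d\Big)\Big].$$
The transitions have densities and $\hat\mu$ is injective, so the minimum is almost surely positive. Hence $\varepsilon_k\to0$ as $\ell\to0$. The same argument with $v=0$ gives $\hat\varepsilon_k\to0$. Since $\sum_kk\Gamma_k<\infty$, the total error tends to zero.

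By (3), replacing $\mu_D(x_k)$ by $\hat\mu(x_k)+v$ costs at most another $\omega(\ell)\sum_k\Gamma_k$. In the limit, (17) becomes
$$\int_{S\cap\hat\mu^{-1}(O)}\big[\Phi(x,\hat\mu(x)+v)-\Phi(x,\hat\mu(x))\big]\,dx\ge0 .$$
This holds for every cube $O$ parallel to the basis. After the bi-Lipschitz substitution $z=\hat\mu(x)$, Lebesgue's differentiation theorem shows that the integrand is nonnegative almost everywhere. A countable dense set of vectors $v$ and the continuity of $\Phi(x,\cdot)$ give (16). □

If $\hat\theta=0$ is a global minimum, then $\delta=T$ and $q$ can be arbitrarily small. In this case (16) holds with $\beta=T$, which covers all outputs the network can produce.

We say that *the state records the time* if the sets $\{p_k>0\}$, $k\le n$, are disjoint up to null sets. In this case, and in the discounted case, condition (16) loses no information.

**Theorem 4.** *Let $d\ge2$, let $S$ be bounded, $U=\mathbb R^{n_\theta}$ and $\rho>0$. Assume that the problem is discounted, or that the horizon is finite and the state records the time. For $\hat\theta\in L^\infty$, the following are equivalent.*

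*(a) $\hat\theta$ is a local minimum in measure.*

*(b) Condition (16) holds for some $\beta>0$.*

*(c) For some $\beta>0$, the policy $\hat\mu$ is optimal among all history-dependent decision rules with $|z_k-\hat\mu(x_k)|_\infty\le\beta$ for all $k$.*

*Proof.* Theorem 3 shows that (a) implies (b), and (6) shows that (c) implies (a).

Assume (b). For almost every $x$ with $p_k(x)>0$, the function $\Phi(x,\cdot)$ is a negative multiple of $Q_k(x,\cdot)$. In the discounted case this follows from $Q_k=\gamma^kQ_0$. In the other case only $k\le n$ matters, and $\Phi(x,\cdot)$ consists of a single term. For such $x$, we get $A_k(x,z)\le0$ whenever $|z-\hat\mu(x)|_\infty\le\beta$.

Since $\rho>0$, the law of $x_k$ under any decision rule is absolutely continuous with respect to $p_k(x)\,dx$. So all terms in (7) are nonpositive, and (c) follows. □

If every local maximum of each $Q_k(x,\cdot)$ is global, the same proof gives (c) with no restriction on $z_k$. Every local minimum in measure is then optimal among all decision rules.

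## 5 Application

We test the results on three problems with one decision ($n=0$), a uniformly distributed state and a standard Gaussian policy. Here $J(\theta)=\int_S\Phi(x,\mu_\theta(x))\,dx$. Gaussian smoothing multiplies each Fourier mode by a positive number. Hence every trigonometric polynomial in $z$ with bounded measurable coefficients in $x$ is the statewise cost of a bounded reward, and we may prescribe $\Phi$ directly.

### 5.1 Local minima in $L^\infty$

The first example shows that, for every activation, (10) can fail at a local minimum with finite radius.

Let $d=1$, $S=[0,1]$ and $U=\mathbb R^2$. Choose $\hat b$ with $\sigma''(\hat b)>0$, and let $\hat\theta\equiv(0,\hat b)$, so that $\hat\mu$ is a translation. Take a nonzero $G\in C_c^\infty(0,1)$ with $G\ge0$, put $g:=G''$, and let
$$\Phi(x,\hat\mu(x)+v):=g(x)\sin v+\|g\|_\infty(1-\cos v).$$

Let $\theta=(w,b)$ be close to $\hat\theta$ in $L^\infty$. Then $v:=\mu_\theta-\hat\mu$ satisfies $|v|\le1$, and $\sigma''(wz+b)>0$ along all trajectories. The equation
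$$\partial_sz_{xx}=w\sigma'\,z_{xx}+w^2\sigma''\,z_x^2,\qquad z_{xx}(s_0)=0,$$
shows that $v''\ge0$. Since $|\sin v-v|\le1-\cos v$ for $|v|\le1$, we get
$$J(\theta)\ge\int_0^1gv\,dx=\int_0^1Gv''\,dx\ge0=J(\hat\theta).$$
So $\hat\theta$ is an interior $L^\infty$-local minimum, but $\lambda(s,\cdot)=g\ne0$.

### 5.2 A control that only the statewise principle rejects

Let $S$ be the unit ball of $\mathbb R^d$ with $d\ge2$, let $\hat\theta=0$, and let
$$\Phi(x,z):=\sum_{i=1}^dc_i\,(|x|-c_i),\qquad c_i:=1-\cos(z_i-x_i).$$
Then $\lambda\equiv0$. Thus (2), the global minimization of $H$ and even (10) are satisfied.

Moreover, $\hat\theta$ is an $L^1$-local minimum for every bounded $U\ni0$. For such $U$, the maps $v=\mu_\theta-\mathrm{id}$ share a Lipschitz constant, and $\sup_S|v|\to0$ as $\|\theta\|_1\to0$. For small $\|\theta\|_1$, each function $\phi:=1-\cos v_i$ therefore has Lipschitz constant at most $1/16$ on $S$, and $a:=\phi(0)\le1/8$. The integrand $\phi(|x|-\phi)$ is then

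- at least $-2a^2$ for $|x|\le2a$,
- nonnegative for $|x|\ge2a$,
- at least $a^2$ for $4a\le|x|\le8a$.

The last region has at least twice the volume of the first, so $J(\theta)\ge0=J(\hat\theta)$.

On the other hand, let $0<\beta<\pi$. Increasing the first output by $\beta$ lowers $\Phi$ at every state with $|x|<1-\cos\beta$. So (16) fails for every radius. By Theorem 3, $\hat\theta$ is not a local minimum in measure for free weights. No condition, of any order, that is necessary for $L^1$-local minimality on bounded control sets can detect this.

### 5.3 Activation functions

The last example shows that the condition on $\sigma$ in Theorem 2(ii)(a) is exact.

**Proposition 1.** *Let $\sigma$ not be self-decomposable, and let $d=1$ and $U=[-1,1]\times\mathbb R$. There are a depth $T$ and an MDP for which (1) has a global minimum with $|\hat w(s)|<1$ and $\lambda(s,\cdot)\ne0$ for all $s$.*

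*Proof.* Let (8) be unsolvable for some $c>1$. Consider the functions $z\mapsto\int\sigma(wz+b)\,d\pi(w,b)$, where $\pi$ is a probability measure on $\{-1,1\}\times[-\infty,\infty]$. They form a convex set that is compact for locally uniform convergence. This set does not contain $\sigma(\cdot/c)$. Otherwise the limits at $z=\pm\infty$ would force $\pi(\{1\}\times\mathbb R)=1$, which gives (8).

By the Hahn–Banach theorem, there is a compactly supported signed measure $m$ that strictly separates $\sigma(\cdot/c)$ from this set. With the appropriate sign of $m$, the function
$$h(w,b):=\int\sigma(wz+b)\,dm(z)$$
attains its minimum over $[-1,1]\times[-\infty,\infty]$ only in the open strip $(-1,1)\times\mathbb R$. Here we used that the values at $b=\pm\infty$ do not depend on $w$.

Adding point masses $\alpha_1,\alpha_2$ at $0$ and $1$ adds $\alpha\cdot\chi$ to $h$, where $\chi=(\sigma(b),\sigma(w+b))$ is a diffeomorphism on the open strip. The concave function $\alpha\mapsto\min(h+\alpha\cdot\chi)$ is differentiable almost everywhere, and at such $\alpha$ all minimizers have the same value of $\chi$. By Sard's theorem, all critical points are nondegenerate for almost every $\alpha$. Choosing a small generic $\alpha$, we may assume that $h$ has a unique minimizer $\vartheta^*$, which is interior and nondegenerate.

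Consequently, there is $\kappa>0$ with the following property. Every function $\tilde h$ that is sufficiently close to $h$, uniformly on $U$ and in $C^2$ near $\vartheta^*$, has a unique minimizer $\tilde\vartheta$ close to $\vartheta^*$, and
$$\tilde h(\vartheta)-\tilde h(\tilde\vartheta)\ge\kappa\min\{1,|\vartheta-\tilde\vartheta|\}^2\qquad\forall\vartheta\in U.\tag{18}$$
In particular, we may mollify $m$ and assume that $dm=g\,dx$ with $0\neq g\in C_c^\infty$.

Let $S$ be a compact interval containing the support of $g$, and let $\Phi(x,z):=g(x)\sin(z-x)$. The Hamiltonian formed with an admissible control $\theta$ is
$$H^\theta(s,w,b)=\int_Sg(x)\cos(\mu_\theta(x)-x)\,Y^\theta(s,x)\,\sigma\big(wz^\theta(s,x)+b\big)\,dx .$$
We have $z^\theta=x+O(T)$ and $Y^\theta=1+O(T)$, uniformly in $\theta$. For small $T\le1$, (18) therefore applies to $H^\theta(s,\cdot)$. Call its minimizer $\Theta[\theta](s)$.

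On continuous controls with values in a small closed ball around $\vartheta^*$, the maps $\theta\mapsto z^\theta$ and $\theta\mapsto Y^\theta$ have Lipschitz constants $O(T)$ in the supremum norm. By strong convexity near $\vartheta^*$, so does $\Theta$. For small $T$, it has a fixed point $\hat\theta$.

Let $\theta$ be any admissible control, and put $\nu(s):=\min\{1,|\theta(s)-\hat\theta(s)|\}$. On bounded sets, the field $f(\cdot,\theta(s))-f(\cdot,\hat\theta(s))$ and its $z$-derivative are $O(\nu(s))$. Hence $|z^\theta-\hat z|\le C\int\nu$. Replacing $z^\theta$ by $\hat z$ in (5) and linearizing the sine causes an error $O((\int\nu)^2)$. With (18) and the Cauchy–Schwarz inequality,
$$J(\theta)-J(\hat\theta)\ge\kappa\int\nu^2\,ds-C\Big(\int\nu\,ds\Big)^2\ge(\kappa-CT)\int\nu^2\,ds,$$
where $C$ does not depend on $T\le1$. So $\hat\theta$ is a global minimum for small $T$. Its values are interior, and $\lambda(s,x)=g(x)\cos(\hat\mu(x)-x)\,Y(s,x)$ is nonzero wherever $g$ is. □

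## 6 Conclusion

We have replaced the averaged optimality condition of [2] by conditions that hold state by state, without enlarging the network. With bounded weights and free biases, a neuron with inactive constraints has a vanishing statewise adjoint, and self-decomposability of the activation is exactly what this requires. With free weights, a needle variation in the state gives a minimum principle without derivatives. Under the assumptions of Theorem 4, it is equivalent both to local optimality of the network and to optimality among all nearby decision rules.

We do not claim that minima exist. The results show that, for free weights, they can exist only if the network represents a statewise locally optimal policy exactly. Theorem 3 does not cover scalar or unbounded state spaces, for which we obtain only the first-order statement of Theorem 2.

**Abbreviations.** MDP, Markov Decision Process; ODE, Ordinary Differential Equation; PDE, Partial Differential Equation.

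## References

1. Haber E, Ruthotto L. Stable architectures for deep neural networks. Inverse Probl. 2017;34:014004.
2. Gottschalk S, Burger M, Gerdts M. A projected primal-dual gradient optimal control method for deep reinforcement learning. J Math Ind. 2020;10.
3. E W, Han J, Li Q. A mean-field optimal control formulation of deep learning. Res Math Sci. 2019;6. arXiv:1807.01083.
4. Bonnet B, Cipriani C, Fornasier M, Huang H. A measure theoretical approach to the mean-field maximum principle for training NeurODEs. Nonlinear Anal. 2023;227. arXiv:2107.08707.
5. Jabir JF, Šiška D, Szpruch Ł. Mean-field neural ODEs via relaxed optimal control. 2019. arXiv:1912.05475.
6. Daudin S, Delarue F. Genericity of Polyak–Lojasiewicz inequalities for entropic mean-field neural ODEs. 2025. arXiv:2507.08486.
7. Pogodaev N, Staritsyn M. Super-duality and necessary optimality conditions of order "infinity" in optimal control theory. 2025. arXiv:2502.01274.
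8. Lu Y, Ma C, Lu Y, Lu J, Ying L. A mean-field analysis of deep ResNet and beyond: towards provable optimization via overparameterization from depth. In: International conference on machine learning. 2020.
9. Bhandari J, Russo D. Global optimality guarantees for policy gradient methods. Oper Res. 2024;72.
10. Li Q, Lin T, Shen Z. Deep learning via dynamical systems: an approximation perspective. J Eur Math Soc. 2023;25:1671–709.
11. Ruiz-Balet D, Zuazua E. Neural ODE control for classification, approximation, and transport. SIAM Rev. 2023;65:735–73.
12. Kakade S, Langford J. Approximately optimal approximate reinforcement learning. In: International conference on machine learning. 2002. p. 267–74.
13. Cybenko G. Approximation by superpositions of a sigmoidal function. Math Control Signals Syst. 1989;2:303–14.
14. Barron AR. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans Inf Theory. 1993;39:930–45.
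15. Panigrahy R, Rahimi A, Sachdeva S, Zhang Q. Convergence results for neural networks via electrodynamics. In: Innovations in theoretical computer science. 2018.
16. Esteve-Yagüe C, Geshkovski B. Sparsity in long-time control of neural ODEs. Syst Control Lett. 2023;172:105452.
17. Sato K. Lévy processes and infinitely divisible distributions. Cambridge: Cambridge University Press; 1999.
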